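# A Smooth Distance-and-Bearing Feedback Law for Safe Navigation of Higher-Order Robots without Curvature Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a ball-shaped robot with dynamics $x^{(r)}=u$ in $\mathbb R^n$ that measures its own state and the distance and bearing to the nearest obstacle. For $r=1$, Smaili and Berkane obtain almost global asymptotic stability (AGAS) of the goal under a curvature condition on the obstacles. For every $r\ge2$ and $n\ge2$, we construct a smooth, time-invariant, memoryless feedback that needs no such condition. One law serves all environments in which the safe region is connected, its boundary lies within a known distance of the goal, and the distance function is $\mathcal C^2$ on a layer of known width that excludes the goal. Collisions are avoided for all initial velocities and higher derivatives, and the goal is AGAS. In every compact set, the volume of initial states not yet captured near the goal decays exponentially. On compact sets that avoid a closed null set, safety and this decay persist under small disturbances. The law performs a slow exhaustive search and does not preserve a nominal controller. When the curvature condition holds, we also give, for every $r\ge1$, a descent law that is modified only near the obstacles.

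**Keywords:** reactive navigation, higher-order dynamics, smooth feedback, almost global stability.

## 1 Introduction

### 1.1 Motivation

A robot driven by forces cannot stop instantly, and a robot that sees only the nearest obstacle point cannot recognize a dead end. The Safe Penalty-based Feedback (SPF) of Smaili and Berkane [1] excludes both difficulties by hypothesis. Its main theorem [1, Theorem 3] concerns the model $\dot x=u$. It asserts AGAS when, at each undesired equilibrium, the obstacle bends more than the level set of the potential in some tangent direction. A sufficiently flat ellipse already violates this requirement. Higher-order dynamics and the failure of the curvature condition are both left in [1] as future work. We treat them together, without adding memory, switching or curvature measurements.

### 1.2 Related Work

Potential fields [2] can trap the robot in local minima. Navigation functions [3] avoid this by using a model of the environment. Descent methods with local information rely on curvature conditions [1, 4, 5]. Bug algorithms [6] and hybrid feedback [7, 8] cover nonconvex planar obstacles, or convex obstacles in higher dimension, for first-order robots with memory.

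For second-order robots, AGAS has been established in sphere worlds [9] and under curvature conditions [10]. Sawant and Tayebi [11] lift a given first-order planner to second order. The planner must have finitely many undesired equilibria, all unstable, and must be a gradient field or have an available Jacobian. Reference governors [12] handle any order, but they add a controller state and again presuppose a convergent planner.

Several ingredients of our construction come from elsewhere. Fixed action sequences that solve a whole class of navigation problems appear as universal traversal sequences [13] and universal plans [14]. Measuring motion relative to the distance from the boundary is the idea of the quasihyperbolic metric [15]. Our brake uses an implicitly defined gain, as in [16]. Proving almost global convergence by volume expansion goes back to Rantzer [17], and the robustness of AGAS for gradient-like systems is studied in [18]. Local and global controllers are usually united by hysteresis [19], which a memoryless law cannot use.

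### 1.3 Contributions and Organization of the Paper

The main result, Theorem 3, goes beyond [1, Theorem 3] in four respects.

1. No condition on the shape of the obstacles is compared with a potential. Flat walls, pockets and mazes are allowed in every dimension $n\ge2$.
2. The robot may have any order $r\ge2$. It is safe from every initial state with positive clearance, and from rest it respects any prescribed input bound.
3. Almost global convergence comes with an exponential estimate.
4. Away from a closed null set, the estimate persists under sufficiently small disturbances.

We know of no published smooth static law that achieves the first two items from distance and bearing. The key step is to join a search law to a local stabilizer across a layer so thin that solutions which graze it and escape must expand volume.

These gains have a price. We assume known bounds on the extent of the obstacles and on the clearance of the goal. The search is very long, and the law is not minimally invasive. Theorem 4 is a more elementary complement: under the curvature condition of [1], it gives a descent law for every $r\ge1$ that ignores obstacles outside a thin layer.

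Sections 2 and 3 fix the notation and the problem. Section 4 contains the construction and the proofs, Section 5 gives an example, and Section 6 concludes.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis, and $\mathcal B(x,c)$ for an open ball. The distance to a set $\mathcal A$ is $d_{\mathcal A}$, its complement is $\complement\mathcal A$, and $\operatorname{vol}$ is Lebesgue measure. Gradients and Jacobians are denoted by $\nabla$, and Hessians by $\nabla^2$. An equilibrium is AGAS if it is Lyapunov stable and attracts all initial states outside a null set.

Let $\psi$ be the $\mathcal C^\infty$ step that equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and equals $(1+e^{1/t-1/(1-t)})^{-1}$ in between. On $(0,1)$ we have $\psi'=\psi(1-\psi)(t^{-2}+(1-t)^{-2})$. Hence
$$\psi(\tfrac12)=\tfrac12,\qquad \psi'(t)\ge4\psi(t)\quad\text{for }t\le\tfrac12. \tag{1}$$

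## 3 Problem formulation

Let $\mathcal X\subsetneq\mathbb R^n$, $n\ge2$, be the free space, $R$ the radius of the robot, $\epsilon>0$ a safety margin and $x_d$ the goal. Following [1], set
$$d(x):=d_{\complement\mathcal X}(x)-(R+\epsilon),\qquad \eta(x):=\nabla d(x).$$
The safe region is $\Omega:=\{d>0\}$.

**Assumption 1 (Regular layer).** For a known $\mu>0$, the function $d$ is of class $\mathcal C^k$, $k\ge2$, on $\{-\epsilon<d<2\mu\}$, and $d(x_d)\ge2\mu$.

In the setting of [1] with $k\ge2$, this holds for all small $\mu$, and $\Omega$ is the interior of the practical free space.

**Assumption 2 (Connectedness and extent).** The set $\Omega$ is connected, and $\partial\Omega\subset\mathcal B(x_d,D)$ for a known $D$.

Connectedness is necessary for AGAS. The set $\Omega$ itself may be unbounded. We call an environment *admissible* if it satisfies both assumptions with the given $\mu$ and $D$. A constant is *uniform* if it does not depend on the admissible environment.

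The robot obeys
$$x^{(r)}=u,\qquad \mathbf x:=(x,\dot x,\dots,x^{(r-1)})\in\mathcal S:=\Omega\times\mathbb R^{n(r-1)}. \tag{2}$$
A *rest state* has the form $(x,0,\dots,0)$, and $\mathbf x_d$ is the rest state at $x_d$. The boundary of $\Omega$ is excluded because, for $r\ge2$, no input can save a robot that starts there moving toward the obstacle.

**Problem 1.** Find a smooth law $u=\kappa(\mathbf x,d(x),\eta(x))$ such that, in every admissible environment, all solutions remain in $\mathcal S$ for all $t\ge0$ and $\mathbf x_d$ is AGAS.

## 4 Main Results

Until Theorem 4 we take $r\ge2$. The feedback has three parts. A *brake* slows down fast states. A *search* makes the velocity follow a long closed curve, so that the velocity itself tells the robot which move comes next. A *capture* term stops the search near the goal.

Choose the origin and the unit of length so that $x_d=0$ and $\mu=2$. Fix $\mathcal C^\infty$ functions $\lambda_*$ and $\phi$, with derivatives in $[0,1]$, such that

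- $\lambda_*(t)=t$ for $t\le\frac12$ and $\lambda_*(t)=1$ for $t\ge2$;
- $\phi=0$ on $[0,D+2]$ and $\phi'=1$ on $[D+3,\infty)$.

On $\Omega$ define
$$\lambda:=\lambda_*(d),\qquad b:=\nabla\lambda=\lambda_*'(d)\eta,\qquad \Phi:=-\log\lambda+\phi(\|x\|),\qquad f:=-\lambda\nabla\Phi,$$
with $b=0$ where $d\ge2$. All four quantities can be computed from $x$, $d$ and $\eta$, with a sensor of range $d\le\mu$. Extended by zero outside $\Omega$, the function $\lambda$ is $1$-Lipschitz.

**Lemma 1.** *There is a uniform $C_0\ge1$ such that, on $\Omega$,*
$$\|b\|\le1,\qquad\|f\|\le1,\qquad \lambda\|\nabla b\|\le C_0,\qquad\lambda\|\nabla f\|\le C_0 .$$
*If $\Phi\ge1$, then $\|f\|=1$. If $\Phi\le2$, then $d\ge\frac18$ and $\|x\|\le D+5$.*

*Proof.* On $\{0<d<4\}$ we have $\|\eta\|=1$, so $(\nabla^2d)\eta=0$. The integral curves of $\eta$ are therefore straight, and
$$d(x+t\eta(x))=d(x)+t\quad\text{as long as }0<d(x)+t<4. \tag{3}$$
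Let $0<t<d(x)\le2$. Since $d$ is $1$-Lipschitz,
$$d(x)+t-\|x'-x-t\eta(x)\|\le d(x')\le d(x)-t+\|x'-x+t\eta(x)\|,$$
with equality at $x'=x$. Comparing Hessians and letting $t\to d(x)$ gives $\|\nabla^2d\|\le1/d$. As $\lambda\le d$, this bounds $\lambda\|\nabla b\|$.

On $\Omega$ we have $d=d_{\partial\Omega}\ge\|x\|-D$. So $\Phi=-\log\lambda$ and $f=b$ for $\|x\|\le D+2$, while $\Phi=\phi(\|x\|)$ and $f=-\phi'(\|x\|)x/\|x\|$ elsewhere. The other claims follow from these formulas and from $e^{-1}<\frac12$, $e^{-2}>\frac18$. ∎

In particular, if $\|x'-x\|\le\tau\lambda(x)$ with $\tau\le\frac12$, then $\lambda\ge\lambda(x)/2$ on the segment from $x$ to $x'$, and
$$|\lambda(x')-\lambda(x)|\le\tau\lambda(x),\qquad|\Phi(x')-\Phi(x)|\le2\tau,\qquad\|f(x')-f(x)\|\le2C_0\tau. \tag{4}$$

We first describe the search as an ideal first-order motion.

**Definition 1 (Program).** A *program* of length $L\ge1$ is a pair of piecewise constant maps $w,q:[0,L]\to\mathbb R^n$ with $\|w\|=1$ and $\|q\|\le1$. A *run* is a solution, with $y(0)\in\Omega$, of
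$$\frac{dy}{d\sigma}=\lambda(y)\Big(1+\tfrac12f(y)^\top q(\sigma)\Big)w(\sigma). \tag{5}$$

By Lemma 1, the right side of (5), extended by zero outside $\Omega$, is globally Lipschitz in $y$ with constant $C_1:=(3+C_0)/2$. Runs stay in $\Omega$ because $|d\log\lambda/d\sigma|\le\frac32$.

**Proposition 1.** *For every $c>0$ there are a program and a number $\ell>0$ such that every run, in every admissible environment, has the following properties.*

1. *If $\Phi(y(0))\ge1$, then $\Phi(y(L))\le\Phi(y(0))-\ell/2$.*
2. *If $\Phi(y(0))\le1$, then $\|y(\sigma)\|\le c$ for some $\sigma$.*

*Proof.* Let $\ell:=1/(24n^2C_0)$. In the first part of the program, $w=q$ takes each of the $2n$ values $\pm\mathbf e_i$ for a duration $\ell$. There
$$d\Phi/d\sigma=-f^\top w-\tfrac12(f^\top w)^2,$$
and $f$ stays within $3nC_0\ell$ of its initial value $f_0$. The function $t\mapsto-t-t^2/2$ is $2$-Lipschitz on $[-1,1]$. Hence this part changes $\Phi$ by at most
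$$-\ell\|f_0\|^2+12n^2C_0\ell^2=-\ell\|f_0\|^2+\ell/2.$$
By Lemma 1, it now suffices to append a second part that always returns to its starting point $x_0$, and that passes within $c$ of the origin when $\Phi(x_0)\le2$.

Suppose $\Phi(x_0)\le2$, and join $x_0$ to $0$ by a path in $\Omega$. By (3), the continuous map $x\mapsto x+\max(\frac18-d,0)\eta$ moves the path into $\{d\ge\frac18\}$. Next project the path radially onto the closed ball of radius $D+5$. If this moves any point, then the connected set $\complement\mathcal B(0,D)$ meets $\Omega$ but not $\partial\Omega$. It then lies in $\Omega$, and the projected points have $d\ge5$. Neither operation moves the endpoints.

On the resulting path take a chain $x_0,\dots,x_N=0$ with steps of length at most $\frac1{16}$ and with $N$ minimal. Its even-indexed points are more than $\frac1{16}$ apart, so $N$ is bounded in terms of $n$ and $D$. By repeating the last point we make $N$ uniform.

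Let $\varphi_v$ be the time-one map of the field $\lambda v$. On each segment of the chain $\lambda\ge\frac1{16}$, so $x_i=\varphi_{v_i}(x_{i-1})$ for some $\|v_i\|\le1$. For $\|v\|,\|v'\|\le1$, Gronwall's inequality gives
$$\|\varphi_v(x)-\varphi_{v'}(x')\|\le e\,(\|x-x'\|+\|v-v'\|).$$
Fix a sufficiently fine finite net of $N$-tuples of nonzero vectors in the unit ball. Then, for every environment and every such $x_0$, some tuple of the net steers $x_0$ to within $c$ of $0$.

In the second part we set $q=0$. For each tuple of the net in turn, we execute $v_1,\dots,v_N,-v_N,\dots,-v_1$, where executing $v$ means setting $w=v/\|v\|$ for a duration $\|v\|$. Each block returns to its start because $\varphi_{-v}=\varphi_v^{-1}$. Repeating blocks ensures $L\ge1$. ∎

The next proposition stores a program in an autonomous vector field. Set
$$a:=\tfrac12\big(1-\cos(\pi/r)\big)\le\tfrac12,\qquad \varrho:=3^{-r}a .$$
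For $\zeta\in\mathbb R^n$ write $\xi:=\zeta-\varrho\mathbf e_1=\xi_\parallel+\xi_\perp$, where $\xi_\parallel$ is the component in the plane of $\mathbf e_1,\mathbf e_2$.

**Proposition 2.** *For every program and every $\nu\in(0,\frac12)$ there are $\mathcal C^\infty$ maps $G,g:\mathbb R^n\to\mathbb R^n$, with $\|g\|<1$, such that:*

1. *$\xi^\top G<0$ when $\|\xi\|\ge2\varrho$, and $\xi_\parallel^\top G\ge\frac34\varrho^2\|\xi_\parallel\|^2$ when $\|\xi_\parallel\|\le\varrho/2$.*
2. *The equation $d\zeta/ds=G(\zeta)$ has a Lyapunov stable periodic solution $\gamma$, of period $S\ge1$, whose orbit attracts every point with $\xi_\parallel\ne0$.*
3. *The function $\sigma(s):=\int_0^s\|\gamma\|$ satisfies $\sigma(S)=L$, and*
$$\int_0^S\Big(\big\|\gamma-\|\gamma\|w(\sigma)\big\|+\|\gamma\|\,\|g(\gamma)-q(\sigma)\|\Big)ds\le\nu,\qquad\int_{[0,S]\cap\{\|\gamma\|>\nu\}}\|\gamma\|\,ds\le\nu. \tag{6}$$

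*Proof.* Let $J$ be the quarter turn in the plane of $\mathbf e_1,\mathbf e_2$, and put
$$G_0:=(\varrho^2-\|\xi_\parallel\|^2)\xi_\parallel+J\xi_\parallel-\xi_\perp.$$
This field satisfies item 1. The circle $\{\|\xi_\parallel\|=\varrho,\ \xi_\perp=0\}$ is an exponentially attracting cycle with basin $\{\xi_\parallel\ne0\}$, and it passes through $\zeta=0$.

Choose smooth maps $\tilde w,\tilde q$, with $\|\tilde w\|=1$ and $\|\tilde q\|<1$, that are within $\nu/4$ of $w,q$ in $L^1$. This is possible because the unit sphere is connected. Choose a closed arc of the circle on which $0<\|\zeta\|<\min(\nu,\varrho/2)$ and $\|\zeta\|$ has positive derivative along the flow. Parametrize it regularly, in the direction of the flow, as $\gamma_0(\sigma)$ with $0\le\sigma\le L-\nu/8$.

Smooth paths on the unit sphere lift to $SO(n)$, and $SO(n)$ is connected. So there is a smooth $\Theta:[0,\infty)\to SO(n)$, equal to the identity near $0$ and on $[\varrho/2,\infty)$, with
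$$\Theta(\|\gamma_0(\sigma)\|)\,\gamma_0(\sigma)=\|\gamma_0(\sigma)\|\,\tilde w(\sigma).$$
The map $\Psi(\zeta):=\Theta(\|\zeta\|)\zeta$ is a norm-preserving diffeomorphism. It is the identity on both sets in item 1.

Let $G$ be the push-forward of $G_0$ by $\Psi$, multiplied by a positive smooth function that equals $1$ outside a small neighborhood of the new cycle. This function can be prescribed freely on the cycle. We choose it so that $d\sigma/ds=\|\zeta\|$ on the image of the arc, and so that the rest of the cycle contributes exactly $\nu/8$ to $\int\|\zeta\|ds$. Start $\gamma$ at $\Psi(\gamma_0(0))$. Define $g(\Psi(\gamma_0(\sigma))):=\tilde q(\sigma)$, and extend $g$ from this embedded arc by a partition of unity.

The arc and the rest of the cycle each contribute at most $\nu/2$ to the first integral in (6). The second integral is at most $\nu/8$. Also $1\le L\le\nu S+\nu$, so $S\ge1$.

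Finally, the Poincaré map of the cycle is smoothly conjugate to that of $G_0$, so its iterates converge exponentially. The return time is Lipschitz. The total phase drift of a solution starting near $\gamma(0)$ is therefore bounded by a constant times its initial distance, and $\gamma$ is Lyapunov stable. ∎

We turn to the dynamics (2). Put $m:=r-1$. For a gain $K>0$ define
$$z_j^K:=\frac{(K+\frac{d}{dt})^{j-1}\dot x}{K^j\lambda(x)}\quad(1\le j\le r),\qquad z^K:=(z_1^K,\dots,z_m^K).$$
The vector $z^K$ is a function of the state, while $z_r^K$ contains $u$. For constant $K$,
$$\dot x=K\lambda z_1^K,\qquad \dot z_j^K=K\big(z_{j+1}^K-z_j^K-(b^\top z_1^K)z_j^K\big)\quad(1\le j\le m). \tag{7}$$
Write $z:=z^1$ and $\zeta:=z_m$. Then $X:=(x,z)$ is a coordinate system on $\mathcal S$. The derivative $\dot\zeta$ equals $u/\lambda$ plus a function of $(z,b)$, so it can be assigned from the measurements.

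**Lemma 2 (Brake).** *Let $u_K$ be the input that makes $z_r^K=0$. For $z\ne0$, the equation $\|z^K\|=a$ has a unique solution $K=K_*(z)$, which is smooth, and $K_*\le1$ exactly when $\|z\|\le a$. There is a law $u_b$, with $u_b/\lambda$ a smooth function of $z$, that equals $u_1$ for $\|z\|\le a$ and gives $\dot K_*<0$ for $\|z\|\ge a$, whatever the value of $\|b\|\le1$.*

*Proof.* The vector $z^K$ is an invertible linear function of $z$ with coefficients depending only on $K$, and $K\partial_Kz_j^K=(j-1)z_{j-1}^K-jz_j^K$. Bounding each cross term by the mean of the two squares gives $K\partial_K\|z^K\|^2\le-\|z^K\|^2$. So $\|z^K\|$ decreases from $\infty$ to $0$ with negative derivative, which proves the claims about $K_*$.

The largest eigenvalue of the adjacency matrix of a path with $m$ vertices is $2\cos(\pi/r)$. Hence $\sum_{j<m}(z_j^K)^\top z_{j+1}^K\le(1-2a)\|z^K\|^2$. Under $u_K$, with $K$ frozen and $\|z^K\|=a$, equation (7) gives
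$$\tfrac12\tfrac{d}{dt}\|z^K\|^2\le K(-2a+a)a^2<0.$$
By implicit differentiation, $u_{K_*}$ gives $\dot K_*<0$.

Now $\dot K_*$ is a continuous function of $(z,b,u/\lambda)$, affine in $u/\lambda$. By compactness there is $\bar K>1$ such that $u_1$ also gives $\dot K_*<0$ when $1\le K_*\le\bar K$ and $\|b\|\le1$. Let $u_b$ be the convex combination of $u_1$ and $u_{K_*}$ that puts the weight $\psi\big((K_*-1)/(\bar K-1)\big)$ on the latter. ∎

Let $u_o$ be the input that produces
$$\dot\zeta=\frac{G(\zeta)}{1+\frac12f(x)^\top g(\zeta)}. \tag{8}$$
The *search law* is $u_s:=\chi(z)u_o+(1-\chi(z))u_b$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ for $\|z\|\le a/2$ and to $0$ for $\|z\|\ge a$.

It remains to define the capture term. For $\|x\|\le1$ we have $\lambda=1$ and $b=f=0$. There (2) becomes a controllable linear system $\dot X=AX+Bu$, where $B$ is the inclusion of the $\zeta$ block. Let $P\succ0$ solve $A^\top P+PA-PBB^\top P+2I=0$, and set $H:=X^\top PX$ and $\varpi:=B^\top PX$. For $\|x\|\le1$,
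$$\dot H=-2\|X\|^2+\|\varpi\|^2+2\varpi^\top u. \tag{9}$$
Choose $h>0$, and then $c\in(0,1)$, so that
$$\mathcal K:=\{H\le3h\}\subset\{\|x\|<1,\ \|z\|\le\varrho/2\},\qquad\{\|x\|\le3c,\ \|z\|\le c\}\subset\{H<h\}.$$
We use the program that Proposition 1 provides for this $c$. The proposed feedback is
$$\boxed{\ \kappa:=\psi\Big(\frac Hh-1\Big)u_s-M\alpha\,\varpi,\qquad\alpha:=\psi\Big(\frac{3h-H}{\delta}\Big).\ } \tag{10}$$
The parameters $\nu$, $M>1$ and $\delta\in(0,h]$ will be fixed in that order. Outside $\mathcal K$ we have $\kappa=u_s$. Safety does not depend on these parameters.

**Theorem 1.** *The laws $u_s$ and $\kappa$ are $\mathcal C^\infty$ functions of $(\mathbf x,d,\eta)$ for $d>0$. In every admissible environment, both closed loops are of class $\mathcal C^{k-1}$, and every solution exists and stays in $\mathcal S$ for all $t\ge0$. The set $\{\|z\|\le a\}$ is forward invariant, and the time needed to reach it is bounded on compact sets.*

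*Proof.* Smoothness follows from the construction. For $\|z\|\ge a$ both laws equal $u_b$. There $\dot K_*$ is negative, and it is bounded away from zero on compact sets of $z$. The sublevel sets of $K_*$ are bounded. This proves the last assertion and gives a bound $\|z(t)\|\le\bar z$.

By (7), $\|\dot x\|\le\bar z$ and $|\frac d{dt}\log\lambda|=|b^\top z_1|\le\bar z$. Hence $d(x(t))\ge\lambda(x(0))e^{-\bar zt}>0$, and the solution stays in a compact subset of $\mathcal S$ on every bounded time interval. ∎

We call the solutions under $u_s$ *search solutions*. Consider the box
$$\mathcal Z:=\{z:\ \|\xi\|\le2\varrho,\ \ \|z_j\|\le3^{r-j}\varrho\ \text{ for }j<m\}.$$
It contains $\{\|z\|\le\varrho/2\}$ and lies in $\{\|z\|\le a/2\}$.

**Theorem 2.** *There are uniform $\nu$ and $T_0$ with the following property. Every search solution enters $\Omega\times\mathcal Z$, in a time bounded on compact sets, and stays there. If it starts there with $\xi_\parallel\ne0$, then it visits $\{H<h\}$ no later than*
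$$T_0\big(1+\Phi(x(0))+\log(1/\|\xi_\parallel(0)\|)\big). \tag{11}$$

*Proof.* *Step 1: entering the box.* By Theorem 1 we may assume $\|z\|\le a$. Then $\dot\zeta$ is a convex combination of $-(1+b^\top z_1)\zeta$ and the field (8). Both have negative inner product with $\xi$ when $\|\xi\|\ge2\varrho$. So the set $\{\|\xi\|\le2\varrho\}$ is reached in bounded time and never left, and on it $\|\zeta\|\le3\varrho$. By (7),
$$\tfrac d{dt}\|z_j\|\le\|z_{j+1}\|-\tfrac12\|z_j\|\qquad(j<m). \tag{12}$$
Descending induction on $j$ proves the first claim. In the box, (8) holds.

*Step 2: locking onto the cycle.* In the rest of the proof, $C$ denotes uniform constants that do not depend on $\nu$. Uniform times may depend on $\nu$. Introduce the time $s$ by $dt/ds=1+\frac12f^\top g\in[\frac12,\frac32]$, so that $d\zeta/ds=G(\zeta)$.

By Proposition 2(1), $\zeta$ reaches the compact set $\{\|\xi\|\le2\varrho,\ \|\xi_\parallel\|\ge\varrho/2\}$ within time $C\log(1/\|\xi_\parallel(0)\|)$. Every solution from this set passes arbitrarily near $\gamma(0)$. By compactness and the stability of $\gamma$, after a further uniformly bounded time we can reset the origin of $s$ so that
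$$\|\zeta(s)-\gamma(s)\|\le\nu/S,\qquad\|g(\zeta(s))-g(\gamma(s))\|\le\nu\qquad(s\ge0). \tag{13}$$
By (6) and (13), the integral of $\|\zeta\|$ over any unit interval of $t$ is at most $5\nu$. Integrating (12), we find that after a uniformly bounded number of periods
$$\sum_{j<m}\|z_j\|\le C\nu \tag{14}$$
from then on. Throughout these transients $|\dot\Phi|=|f^\top z_1|\le1$.

*Step 3: one period imitates one run.* Let $p:=x+\lambda(x)\sum_{j<m}z_j$. By (7), $\frac d{dt}(\lambda z_j)=\lambda(z_{j+1}-z_j)$, so $\dot p=\lambda(x)\zeta$. Therefore
$$\frac{dp}{ds}=\lambda(x)\Big(1+\tfrac12f(x)^\top g(\zeta)\Big)\zeta .$$
By (14), $\|p-x\|\le C\nu\lambda(x)$. Take any later period and relabel it $[0,S]$. For small $\nu$, (4), (6) and (13) give
$$\frac{dp}{ds}=\lambda(p)\Big[\Big(1+\tfrac12f(p)^\top q(\sigma)\Big)w(\sigma)\|\gamma\|+E(s)\Big],\qquad\int_0^S\|E\|\,ds\le C\nu .$$
In particular $\lambda(p(s))\le C\lambda(p(0))$ on $[0,S]$.

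Let $y$ be the run from $p(0)$. Then $y(\sigma(s))$ solves the same equation with $E=0$. The Lipschitz coefficient of that equation is $C_1\|\gamma(s)\|$, whose integral $C_1L$ does not depend on $\nu$. Gronwall's inequality yields
$$\|p(s)-y(\sigma(s))\|\le C\nu\lambda(p(0))\qquad(0\le s\le S). \tag{15}$$

*Step 4: reaching the goal.* Suppose $\Phi(p(0))\ge1$. We have $\lambda(y(L))\ge e^{-3L/2}\lambda(p(0))$. So (4), (15) and Proposition 1 give
$$\Phi(p(S))\le\Phi(p(0))-\ell/2+C\nu\le\Phi(p(0))-\ell/4$$
for small $\nu$. A period lasts at most $3S/2$. Hence a period with $\Phi(p(0))\le1$ begins within a time of the form (11).

During that period $\|y\|\le c$ at some point, so $\|y\|\le2c$ on a $\sigma$-interval of length $c/2$. If $\nu<c/2$, the second bound in (6) shows that this interval contains a value $\sigma(s)$ with $\|\gamma(s)\|\le\nu$. At that moment $\|z\|\le C\nu$ and $\|x\|\le2c+C\nu$. For small $\nu$ this implies $H<h$. ∎

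Theorem 2 does not yet give convergence under (10). A solution may graze $\mathcal K$, be deflected, lose its place in the program, and repeat this forever. The main theorem shows that such solutions form a null set when $\delta$ is small.

**Theorem 3.** *Let $n\ge2$, $r\ge2$ and $\mu,D,\bar u>0$. The parameters of (10) and a time scale can be chosen from these data alone, together with a rate $\omega>0$ and a compact neighborhood $\mathcal T$ of $\mathbf x_d$, so that the following hold in every admissible environment.*

1. *All solutions stay in $\mathcal S$, and $\mathbf x_d$ is AGAS. Solutions in $\mathcal T$ remain there and converge exponentially.*
2. *For every compact $\mathcal C\subset\mathcal S$ there is a constant $C$ such that*
$$\operatorname{vol}\{\mathbf x(0)\in\mathcal C:\ \mathbf x(t)\notin\mathcal T\}\le Ce^{-\omega t}\qquad(t\ge0). \tag{16}$$
3. *There is a relatively closed null set $\mathcal N\subset\mathcal S$, containing no rest state, such that each compact $\mathcal C\subset\mathcal S\setminus\mathcal N$ has a margin $\bar\Delta>0$ with the following property. Let $x^{(r)}=\kappa+\Delta(t,\mathbf x)$, where $\Delta$ and $\partial_{\mathbf x}\Delta$ are continuous and bounded by $\bar\Delta$. Then all solutions from $\mathcal C$ stay in $\mathcal S$, (16) holds, and almost all of them satisfy $\limsup_{t\to\infty}\|\mathbf x(t)-\mathbf x_d\|\le C\sup\|\Delta\|$.*
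4. *Without disturbance, every solution starting at rest visits $\mathcal B(x_d,\mu)$ and satisfies $\|x^{(j)}(t)\|\le\bar u$ for $1\le j\le r$ and $t\ge0$.*

*Proof.* We work in the coordinates $X$, whose volume is comparable to that of $\mathbf x$ on compact sets. Let $F$ be the vector field of the search solutions. A disturbance adds $B\Delta/\lambda$ to the closed loop. Steps 1–3 allow a small disturbance.

*Step 1: the trap.* Put $\mathcal T:=\{H\le3h-\delta/2\}$. This set contains $\{H\le2h\}$, and $\alpha\ge\frac12$ on it. By (9), on $\mathcal T$,
$$\dot H\le-2\|X\|^2+\frac{\psi(H/h-1)^2\|u_s\|^2}{M-1}+2\|\varpi\|\|\Delta\|.$$
The middle term vanishes for $H\le h$, and $u_s$ is uniformly bounded on $\mathcal K$. So we can fix $M$, independently of $\delta$, such that
$$\dot H\le-\|X\|^2+2\|\varpi\|\|\Delta\|\quad\text{on }\mathcal T.$$
For small $\bar\Delta$ the set $\mathcal T$ is forward invariant, and solutions in it satisfy the ultimate bound of item 3. For $\Delta=0$ the equilibrium is exponentially stable.

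*Step 2: avoiding capture requires a definite push.* On $\mathcal K$ we have $z\in\mathcal Z$, $\Phi=0$ and $\|\xi_\parallel\|\ge\varrho/2$. By Theorem 2, every search solution from $\mathcal K$ visits $\{H<h\}$ within a uniform time $T$. On $[0,T]$ it satisfies $\|z\|\le a/2$, $\|x\|\le1+T$ and $\lambda\ge e^{-T}$. A tube of uniform radius around it therefore lies in the compact set
$$\mathcal Q:=\{\|z\|\le a,\ \|x\|\le2+T,\ \lambda\ge\tfrac12e^{-T}\}.$$
By Lemma 1, $\nabla F$ is uniformly bounded on $\mathcal Q$. Gronwall's inequality gives a uniform $\varsigma>0$, independent of $\delta$, with the following property.

> (∗) A solution of $\dot X=F(X)+v(t)$ that starts in $\mathcal K$ stays in $\mathcal Q$ as long as $t\le T$ and $\int_0^t\|v\|\le2\varsigma$. If $\int_0^T\|v\|\le2\varsigma$, it visits $\{H<2h\}$ by time $T$.

Outside $\mathcal T$ the closed loop has this form, with $v=B(-M\alpha\varpi+\Delta/\lambda)$. Take $\bar\Delta$ so small that, on $\mathcal Q$, the field $B\Delta/\lambda$ has norm at most $\varsigma/T$ and divergence at least $-1$.

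Consider a solution that lies in $\mathcal K$ at time $t_0$ and outside $\mathcal T$ at time $t\ge t_0$. It avoids $\mathcal T$ on all of $[t_0,t]$. Divide this interval into *windows*, ending each window at the first moment when the integral of $M\alpha\|\varpi\|$ over it equals $\varsigma$. The last window may be incomplete.

Every window starts in $\mathcal K$, because $\alpha$ vanishes outside this closed set. By (∗), every window lasts at most $T$, and the solution stays in $\mathcal Q$. So there are at least $(t-t_0)/T-1$ complete windows. On each of them, the Cauchy–Schwarz inequality and $\alpha\le1$ give
$$\int\alpha\|\varpi\|^2\ge\frac{\varsigma^2}{M^2T}. \tag{17}$$

*Step 3: the push expands volume.* We have $\nabla H^\top B\varpi=2\|\varpi\|^2$, so
$$\operatorname{div}(-M\alpha B\varpi)=\frac{2M}{\delta}\,\psi'\Big(\frac{3h-H}\delta\Big)\|\varpi\|^2-M\alpha\operatorname{tr}(B^\top PB).$$
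Outside $\mathcal T$ the argument of $\psi'$ is below $\frac12$. By (1), the divergence of the closed loop on $\mathcal Q\setminus\mathcal T$ is at least
$$\frac{8M}{\delta}\alpha\|\varpi\|^2-\Lambda,$$
where $\Lambda>0$ is uniform and independent of $\delta$. Fix $\delta$ so small that $8\varsigma^2/(\delta MT)\ge(\Lambda+1)T$. Summing (17) over the complete windows, we obtain, along the solution of Step 2,
$$\int_{t_0}^t\operatorname{div}\ \ge\ (t-t_0)-(\Lambda+1)T. \tag{18}$$

*Step 4: items 1 and 2.* Let $\Delta=0$. From now on $C$ may depend on $\mathcal C$ and on the environment. At some time $t_1$, the search flow maps $\mathcal C$ diffeomorphically onto a compact subset of $\Omega\times\mathcal Z$. For $\tau\ge0$, let $\mathcal C_\tau$ consist of the points of $\mathcal C$ whose image has $\|\xi_\parallel\|\ge e^{-\tau}$. Then
$$\operatorname{vol}(\mathcal C\setminus\mathcal C_\tau)\le Ce^{-\tau}.$$

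A closed-loop solution agrees with the search solution until the first time $t_0$ at which it meets $\mathcal K$. By Theorem 2, $t_0\le C+T_0\tau$ on $\mathcal C_\tau$. On $\Omega\times\mathcal Z$ we have $|\operatorname{div}F|\le\Lambda_0$ for a uniform $\Lambda_0$. Indeed, the $x$ block contributes $b^\top z_1$, and the other blocks are smooth functions of the bounded variables $(z,b,f)$, differentiated only in $z$.

Set
$$\omega:=\frac1{1+(1+\Lambda_0)T_0},\qquad\tau:=\omega t,$$
and let $t$ be so large that $t_0\le t$ on $\mathcal C_\tau$. Take a point of $\mathcal C_\tau$ whose solution is outside $\mathcal T$ at time $t$. By Liouville's formula and (18), the logarithm of the Jacobian determinant of the time-$t$ map at this point is at least
$$t-(1+\Lambda_0)t_0-C\ \ge\ \omega t-C .$$
The time-$t$ map is injective and sends all such points into $\mathcal Q$, which has finite volume. So these points have volume at most $Ce^{-\omega t}$. Adding $\operatorname{vol}(\mathcal C\setminus\mathcal C_\tau)$ proves (16).

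Letting $t\to\infty$ and exhausting $\mathcal S$ by compact sets shows that almost every solution enters $\mathcal T$. With Step 1 and Theorem 1, this proves item 1.

*Step 5: item 3.* Let $\mathcal N$ be the set of states whose search solution never visits the open set $\{H<h\}$. It is closed in $\mathcal S$. By Theorem 2, it lies in the union of the preimages of $\{\xi_\parallel=0\}$ under the search flow at integer times, so it is null. Rest states have $z=0\in\mathcal Z$ and $\|\xi_\parallel\|=\varrho$, so they are not in $\mathcal N$.

If $\mathcal C$ is compact and disjoint from $\mathcal N$, its search solutions visit $\{H<h\}$ by a common time $t_2$. For small $\bar\Delta$, the disturbed solutions stay in a fixed compact subset of $\mathcal S$ until they meet $\mathcal K$, which happens by time $t_2$. Afterwards they stay in $\mathcal Q$, by Steps 1 and 2. For those outside $\mathcal T$ at a time $t\ge t_2$, (18) bounds the Jacobian determinant below by $e^{t-C}$. Thus (16) follows as before, and Step 1 gives the ultimate bound.

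*Step 6: item 4.* Solutions from rest meet $\mathcal K$, where $\|x\|<1$, and they stay in $\{\|z\|\le a\}$. On that set $\dot x,\dots,x^{(r-1)}$ and $\kappa$ are uniformly bounded. For $\beta>0$, replace $\kappa$ by
$$\beta^r\kappa\big(x,\dot x/\beta,\dots,x^{(r-1)}/\beta^{r-1},d,\eta\big).$$
The new solutions are $t\mapsto x(\beta t)$. A small uniform $\beta$ enforces the bound $\bar u$, and items 1–3 are preserved after rescaling the sets and constants. ∎

**Remark 1 (Scope).** The word "almost" cannot be removed, because the basin of an asymptotically stable equilibrium is contractible and $\mathcal S$ in general is not. The exceptional set is null in the full state space. We do not claim that it is null within the rest states, although all of these reach $\mathcal B(x_d,\mu)$. The program lists at least exponentially many words of length $N$, with $N$ of order $(D/\mu)^n$. The resulting $\omega$ and $\bar\Delta$ are therefore very small.

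**Remark 2 (First-order robots).** The model $\dot x=u$ can use the law for $r=2$ by keeping $u$ as a controller state. That controller is dynamic, and Theorem 3 makes no claim about static laws for $r=1$.

When the obstacles satisfy the curvature condition of [1], no search is needed at any order. Let $V$ be a radially unbounded $\mathcal C^\infty$ potential whose only critical point is a nondegenerate minimum at $x_d$. The condition reads as follows.

> (C) At every point with $d=0$ and $\nabla V=\|\nabla V\|\eta$, some $v\perp\eta$ satisfies $v^\top(\nabla^2V)v<\|\nabla V\|\,v^\top(\nabla^2d)v$.

For $\theta>0$ and $\rho\in\mathbb R^n$ define the barrier potential
$$U:=V-\theta\log\lambda+\psi(3-4\lambda)\,\rho^\top x .$$
We apply backstepping with nonlinear damping [20]. Set
$$y_0:=\nabla U,\qquad y_{j+1}:=x^{(j+1)}+\Gamma_jy_j,\qquad u:=-\Gamma_{r-1}y_{r-1}, \tag{19}$$
with $\Gamma_0:=1$ and the other gains defined recursively as follows.

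The product $\Gamma_{j-1}y_{j-1}$ is a smooth function of $(x,\lambda,b,\dot x,\dots,x^{(j-1)})$. We have $|\dot\lambda|\le\|\dot x\|$, $\|\dot b\|\le C_0\|\dot x\|/\lambda$ and $x^{(i)}=y_i-\Gamma_{i-1}y_{i-1}$. The chain rule therefore gives a smooth function $M_j\ge0$ of the same variables, independent of the environment, with
$$\big\|\tfrac d{dt}(\Gamma_{j-1}y_{j-1})\big\|^2\le M_j\sum_{i=0}^j\|y_i\|^2 .$$
We set $\Gamma_j:=2+rM_j$. Where $d\ge\mu$ we have $(\lambda,b)=(1,0)$, so there (19) is a fixed nominal law that does not depend on the obstacles.

**Theorem 4.** *Let $r\ge1$, and let an admissible environment satisfy (C). For all sufficiently small $\theta>0$ and almost all sufficiently small $\rho$, the law (19) keeps all solutions in $\mathcal S$ and makes $\mathbf x_d$ AGAS. The smallness required may depend on the environment.*

*Proof.* The compact set $\{0\le d\le2\}$ contains no critical point of $V$. For small $\theta$ and $\rho$, every critical point of $U$ other than $x_d$ therefore lies in $\{d<\frac12\}$ and solves $\nabla V+\rho=(\theta/d)\eta$. As $(\theta,\rho)\to0$, such points can accumulate only at points covered by (C). On $\eta^\perp$, their Hessian is $\nabla^2V-\|\nabla V+\rho\|\nabla^2d$. By continuity and compactness, it has a negative direction when $\theta$ and $\rho$ are small. By Sard's theorem applied to $\nabla(V-\theta\log d)$, these critical points are nondegenerate for almost every $\rho$. They form a compact set, so they are finite in number.

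The function $W:=U+\frac12\sum_{j=1}^{r-1}\|y_j\|^2$ has compact sublevel sets in $\mathcal S$. We have $y_r=0$ and
$$\dot U=y_0^\top(y_1-y_0),\qquad \dot y_j=y_{j+1}-\Gamma_jy_j+\tfrac d{dt}(\Gamma_{j-1}y_{j-1}).$$
By Young's inequality, the inner product of $y_j$ with the last term is at most $rM_j\|y_j\|^2+\frac1{4r}\sum_i\|y_i\|^2$. Summing gives
$$\dot W\le-\tfrac14\sum_{j=0}^{r-1}\|y_j\|^2 .$$
So every solution stays in $\mathcal S$ and, by LaSalle's principle, converges to a rest state at a critical point of $U$.

At such a state, the map $\mathbf x\mapsto(y_0,\dots,y_{r-1})$ has an invertible block-triangular differential. The linearization $\hat A$ and the Hessian $\hat W$ of $W$ thus satisfy $\hat A^\top\hat W+\hat W\hat A\prec0$. By the inertia theorem [21], $\hat A$ has no imaginary eigenvalue, and it has as many unstable eigenvalues as $\hat W$ has negative ones. That number is the Morse index of $U$. Hence $\mathbf x_d$ is exponentially stable. Every other equilibrium has a stable manifold of positive codimension, which is a null set. ∎

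## 5 Example

We give an analytic example and report no simulations. Take $n=2$, $x_d=0$, $R+\epsilon=1$ and $V=\frac12\|x\|^2$, with the single obstacle
$$(x_1-6)^2+x_2^2/16\le1.$$
At $\bar x=(8,0)$ the dilated obstacle has curvature $1/17$, while the level set of $V$ has curvature $1/8$. So (C) fails, and $\bar x$ is a strict local minimum of $V$ on $\{d\ge0\}$. Since $V$ does not increase under SPF, an open set of initial positions never reaches the goal under that law.

The environment is admissible with $\mu=2$ and $D=10$, so Theorem 3 applies at every order $r\ge2$. For $r=2$, before the time scaling, the law is $u=-2\|\dot x\|\dot x/\lambda$ when $\|\dot x\|/\lambda$ is large. For $\|\dot x\|\le\lambda/4$ and outside $\mathcal K$, it is
$$u=\frac{b^\top\dot x}{\lambda}\,\dot x+\frac{\lambda\,G(\dot x/\lambda)}{1+\frac12f^\top g(\dot x/\lambda)}.$$
The same law, with no retuning, works when the ellipse is replaced by any maze that is admissible for these $\mu$ and $D$.

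## 6 Conclusion

For integrator chains of order at least two, distance and bearing suffice for safe, almost global navigation by smooth static feedback, with no curvature condition. The environment must be connected, with known bounds on its extent, its regular layer and the clearance of the goal. The volume of uncaptured initial states decays exponentially, and away from a closed null set this persists under small disturbances. It remains open whether, at these orders, the search can be made polynomially long, whether it can be confined to the obstacle layer, and whether the bound $D$ can be dropped.
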